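# A Short Proof and a Correction of the Monotonic Bound for Off-Policy Sequential Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region methods in multi-agent reinforcement learning rest on bounds between the true return and a surrogate objective. We revisit the main such bound for Off-Policyness-aware Sequential Policy Optimization (OPSPO). As printed it is false, so it has no proof at full strength: its "doubly robust" term fails on a three-state example with exact advantages. We replace one factor in that term, keep the other terms and their constants, and show that the result is attained with equality. The proof compares two discounted state distributions through a single inequality for their common mass. It needs no coupling, induction over time or matrix inverse. When the state distribution estimates are exact, it yields the printed theorem unchanged.

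## 1 Introduction

Trust region methods (Kakade & Langford, 2002; Schulman et al., 2015) guarantee improvement by bounding the error of a surrogate for the return. In multi-agent reinforcement learning (MARL), such bounds have been developed for agents that update one after another (Kuba et al., 2021; Wang et al., 2023). The OPSPO paper (Anonymous) lets each agent's surrogate use an estimated state distribution, with error $\delta$, and an estimated advantage, with error $\xi$. Its main result (Theorem 2 there, the sum over agents of its Theorem 1) asserts that $\delta$ enters only through the product $\alpha\delta\xi$, where $\alpha$ is the size of the update.

However, this would make the state distribution irrelevant to the bound whenever the advantage is exact. We show that the assertion fails. The correct product is $2\alpha\delta\epsilon$, where $\epsilon$ is the largest absolute advantage.

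The real work in either version lies in the leading term, which measures how far an update moves the discounted state distribution. The proofs we know of its sharp form follow two processes through time. We instead take the pointwise minimum of the two discounted distributions. Their flow equations show at once that its mass $M$ satisfies

$$M\ \ge\ 1-\gamma+\gamma(1-\alpha)M,$$

and solving for $M$ gives the sharp constant. Measuring overlap by a pointwise minimum is the device of Lobel & Parr (2024), who apply it at every time step. Our simplification is to apply it once, at the fixed point.

The contributions are: (i) a counterexample to the printed bounds; (ii) a short, self-contained proof of the repaired bounds; and (iii) instances that attain the repaired bounds and determine, for small $\alpha$ and $\delta$, exactly when the printed form is valid.

Sec. 2 fixes notation, Sec. 3 states the results, Sec. 4 discusses earlier work, and Sec. 5 concludes. All proofs are in Appendix A. The proof of the bounds consists of A.1 and A.3 and uses no cited result.

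## 2 Background

### 2.1 MARL Problem Formulation and Notations

There are $n$ agents, a state space $\mathcal S$, joint actions $a=(a^1,\dots,a^n)$, a transition kernel $\mathbb P$, a bounded shared reward $\mathcal R$, an initial distribution $\rho$ and a discount $\gamma\in[0,1)$. We write the proofs for countable spaces, reading maxima as suprema. The remark in A.3 covers continuous spaces.

A joint policy $p$ is a product of the agents' stationary policies. Its value function is $V^p$, its return is $\mathcal J(p)=\sum_s\rho(s)V^p(s)$, and

$$A^p(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V^p(s')-V^p(s),\qquad d^p(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid p).$$

For a nonnegative weight $\mu$ on states, write $\mathbb E_{\mu,p}[f]=\sum_{s,a}\mu(s)p(a|s)f(s,a)$. The definitions give $\mathbb E_{d^p,p}[\mathcal R]=(1-\gamma)\mathcal J(p)$. Splitting off the term $t=0$ in $V^p$ and in $d^p$ gives the Bellman equation $\sum_a p(a|s)A^p(s,a)=0$ and the flow equation

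$$d^p(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}d^p(s)\,p(a|s)\,\mathbb P(s'|s,a).\tag{1}$$

For probability vectors, $D_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1=1-\sum_x\min\{\mu(x),\nu(x)\}$. For policies, $D^{\max}_{\rm TV}(p,q)=\max_sD_{\rm TV}(p(\cdot|s),q(\cdot|s))$.

### 2.2 Trust Region Policy Optimization

Trust region bounds depend on an estimate of $D_{\rm TV}(d^p,d^q)$ in terms of $\alpha=D^{\max}_{\rm TV}(p,q)$. The sharp estimate is

$$\kappa(\alpha)=1-\frac{1-\gamma}{1-\gamma(1-\alpha)}=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}.$$

It appears in the OPSPO bound through

$$\frac{\kappa(\alpha)}{1-\gamma}=\frac1{1-\gamma}-\frac1{1-\gamma(1-\alpha)}\ \le\ \frac{\gamma\alpha}{(1-\gamma)^2}.\tag{2}$$

Tab. 1 lists the routes to such an estimate. The earlier arguments that avoid time steps reach only the linearization of $\kappa$, and hence only the right side of Eq. 2.

**Table 1:** Arguments that bound $D_{\rm TV}(d^p,d^q)$.

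| Argument | Steps | Bound in terms of $\alpha$ |
|---|---|---|
| Schulman et al. (2015); OPSPO | Couple the policies, condition on disagreement before time $t$, sum over $t$ | $\kappa(\alpha)$ |
| Lobel & Parr (2024) | Bound the overlap at time $t$ by induction, sum over $t$ | $\kappa(\alpha)$ |
| Achiam et al. (2017); Fan & Ramadge (2020) | Resolvent identity or contraction | $\gamma\alpha/(1-\gamma)$ |
| Lemma 2 below | Take the minimum in Eq. 1 | $\kappa(\alpha)$ |

## 3 Monotonic Bounds from the Flow Equation

Sec. 3.1 states and refutes the printed bound, Sec. 3.2 repairs it, and Sec. 3.3 shows that the repair is tight.

### 3.1 Sequential Trust Region Policy Optimization

**The Surrogate Objectives.** Agents $1,\dots,n$ replace their policies $\pi^i$ by $\bar\pi^i$ in turn. Put

$$\hat{\boldsymbol\pi}^i=\bar\pi^1\times\cdots\times\bar\pi^i\times\pi^{i+1}\times\cdots\times\pi^n,\qquad \boldsymbol\pi=\hat{\boldsymbol\pi}^0,\qquad \bar{\boldsymbol\pi}=\hat{\boldsymbol\pi}^n.$$

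Agent $i$ holds estimates $\mu^i$ of $d^{\hat{\boldsymbol\pi}^{i-1}}$ and $\hat A^i$ of $A^{\hat{\boldsymbol\pi}^{i-1}}$. The OPSPO paper writes these as $d^{\boldsymbol\pi,\hat{\boldsymbol\pi}^{i-1}}$ and $A^{\boldsymbol\pi,\hat{\boldsymbol\pi}^{i-1}}$, and obtains $\mu^i$ by multiplying $d^{\boldsymbol\pi}$ by a learned ratio. We allow any $\mu^i\ge0$ of total mass at most one. This covers probability distributions as well as ratios clipped at one. With $\mathcal C^i=\frac1{1-\gamma}\mathbb E_{\mu^i,\hat{\boldsymbol\pi}^i}[\hat A^i]$, the single-agent and joint surrogates are

$$\mathcal L^i=\mathcal J(\hat{\boldsymbol\pi}^{i-1})+\mathcal C^i,\qquad \mathcal G=\mathcal J(\boldsymbol\pi)+\sum_{i=1}^n\mathcal C^i.$$

The bounds involve the quantities

$$\alpha^i=D^{\max}_{\rm TV}(\pi^i,\bar\pi^i),\qquad \epsilon^i=\|A^{\hat{\boldsymbol\pi}^{i-1}}\|_\infty,\qquad \epsilon=\max_i\epsilon^i,$$

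$$\delta^i=\|\mu^i-d^{\hat{\boldsymbol\pi}^{i-1}}\|_1,\qquad \xi^i=\|\hat A^i-A^{\hat{\boldsymbol\pi}^{i-1}}\|_\infty.$$

**The Printed Bounds.** Theorems 1 and 2 of the OPSPO paper assert

$$|\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal L^i|\le\frac{4\epsilon^i\alpha^i\kappa(\alpha^i)+\alpha^i\delta^i\xi^i+\xi^i}{1-\gamma},\tag{3}$$

$$|\mathcal J(\bar{\boldsymbol\pi})-\mathcal G|\le\sum_{i=1}^n\frac{4\epsilon\,\alpha^i\kappa(\alpha^i)+\alpha^i\delta^i\xi^i+\xi^i}{1-\gamma},\tag{4}$$

together with the weaker quadratic forms that follow from Eq. 2.

**Proposition 1.** *Let $\gamma\in(0,1)$ and $n\ge32/(1-\gamma)^2$. There is a three-state problem, with two actions per agent and all $\xi^i=0$, in which*

$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G\ >\ \frac{4\gamma\epsilon}{(1-\gamma)^2}\sum_{i=1}^n(\alpha^i)^2.$$

*Hence Eqs. 3 and 4 fail, even in their quadratic forms. All policies can be given full support, and the ratio defining $\mu^i$ can be either the constant one or the exact ratio clipped at one.*

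Appendix A.2 gives the construction. The faulty step in the original argument is its Lemma 5, which reaches the theorem through its Lemma 6. It claims that

$$\big|\mathbb E_{a\sim p_1}A^{p_3}(s,a)-\mathbb E_{a\sim p_2}A^{p_4}(s,a)\big|\le\|A^{p_3}-A^{p_4}\|_\infty\,D^{\max}_{\rm TV}(p_1,p_2).$$

Taking $p_2=p_3=p_4$ would force $\mathbb E_{a\sim p_1}A^{p_2}(s,a)=0$ at every state. By Lemma 1 below, all policies would then have the same return.

### 3.2 Repairing the Joint Monotonic Bound

It suffices to replace $\xi^i$ by $2\epsilon^i$ in the middle term.

**Theorem 1 (Single-Agent Monotonic Bound).** *For every agent $i$,*

$$\begin{aligned}|\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal L^i|&\le4\epsilon^i\alpha^i\Big(\frac1{1-\gamma}-\frac1{1-\gamma(1-\alpha^i)}\Big)+\frac{2\alpha^i\delta^i\epsilon^i}{1-\gamma}+\frac{\xi^i}{1-\gamma}\\&\le\frac{4\gamma\epsilon^i}{(1-\gamma)^2}(\alpha^i)^2+\frac{2\alpha^i\delta^i\epsilon^i}{1-\gamma}+\frac{\xi^i}{1-\gamma}.\end{aligned}\tag{5}$$

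Adding these inequalities gives the bound for the whole team.

**Theorem 2 (Joint Monotonic Bound).** *After all $n$ updates,*

$$\begin{aligned}|\mathcal J(\bar{\boldsymbol\pi})-\mathcal G|&\le4\epsilon\sum_{i=1}^n\alpha^i\Big(\frac1{1-\gamma}-\frac1{1-\gamma(1-\alpha^i)}\Big)+\frac{2\sum_i\alpha^i\delta^i\epsilon^i}{1-\gamma}+\frac{\sum_i\xi^i}{1-\gamma}\\&\le\frac{4\gamma\epsilon}{(1-\gamma)^2}\sum_{i=1}^n(\alpha^i)^2+\frac{2\sum_i\alpha^i\delta^i\epsilon^i}{1-\gamma}+\frac{\sum_i\xi^i}{1-\gamma}.\end{aligned}\tag{6}$$

*In particular, Eq. 4 holds as printed if each agent has $\delta^i=0$, $\alpha^i=0$ or $\xi^i\ge2\epsilon^i$.*

Both theorems are proved in Appendix A.3.

**Comparison with A2PO.** The OPSPO paper concludes that its bound improves on that of A2PO (Wang et al., 2023, Theorem 2) when the estimates are accurate. This conclusion survives. Agent $i$ contributes $\big(4\epsilon\alpha^i\kappa(\alpha^1+\dots+\alpha^i)+\xi^i\big)/(1-\gamma)$ to the A2PO bound. For the same updates and the same $\xi^i$, its contribution to the first line of Eq. 6 is no larger whenever

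$$\delta^i\le2\big(\kappa(\alpha^1+\dots+\alpha^i)-\kappa(\alpha^i)\big).$$

What is lost is double robustness: an exact advantage does not remove the cost of a wrong state distribution.

### 3.3 Tightness of the Repaired Bound

**Theorem 3 (Equality).** *Fix $n\ge1$, $\gamma\in(0,1)$, $\alpha\in[0,\frac12]$, $\delta\in[0,2(1-\gamma)]$ and $\epsilon,\xi\ge0$. There is a three-state problem with $(\alpha^n,\delta^n,\epsilon^n,\xi^n)=(\alpha,\delta,\epsilon,\xi)$ in which the first inequality of Eq. 5 for $i=n$ and the first inequality of Eq. 6 are equalities.*

Appendix A.4 gives the instance. The three terms are attained together, so none of their constants can be lowered. In this range of parameters, Theorems 1 and 3 show that Eq. 3 holds for all instances if and only if $\alpha\delta(2\epsilon-\xi)\le0$.

## 4 Related Work

The performance difference identity (Lemma 1) is due to Kakade & Langford (2002), and its derivation from the flow equation is standard. Schulman et al. (2015) introduced the coupling proof for general policy pairs, including the estimate $2\alpha\epsilon$ for the mean advantage. The case $\delta^i=\xi^i=0$ of Theorem 1 is theirs. Wang et al. (2023) carried this analysis to sequential updates with an advantage error, and we add the single-agent bounds as they do.

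Achiam et al. (2017) bound the surrogate error by applying Hölder's inequality to the difference of state distributions, which is also our last step. They control that difference by a resolvent identity, while Fan & Ramadge (2020) use contraction of the flow operator. Both obtain a bound in the average policy divergence, which can be much smaller than the maximum, but neither obtains $\kappa(\alpha)$. Xie et al. (2026) give sequential bounds under an average KL constraint. Their penalty for stale state distributions grows quadratically in $n$, as does that of Wang et al. (2023). Proposition 1 exploits this accumulation.

The value $\kappa(\alpha)$ is not new. It also has the form of the Markov chain perturbation bound that Johndrow & Mattingly (2017) prove by coupling. Their note includes a one-step comparison of invariant measures by the triangle inequality, which here gives the linearized bound.

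The closest argument to ours is the tight simulation lemma of Lobel & Parr (2024), who point to Jiang et al. (2016) for similar machinery. They show that the overlap of two state distributions decays at most geometrically in time and then sum the resulting errors. Lemma 2 is the stationary form of their overlap step, and it makes both the induction and the summation unnecessary. We have not seen this form in print, though an argument this short may be folklore. The leak into an absorbing state in our equality example also follows their tightness construction.

## 5 Conclusion

The joint monotonic bound of OPSPO is false as printed. With $2\alpha^i\delta^i\epsilon^i$ in place of $\alpha^i\delta^i\xi^i$, it is true and tight. Its proof reduces to two uses of the flow equation, one paired with a value function and one under a pointwise minimum, followed by Hölder's inequality. These results concern the bound alone and do not bear on the reported experiments.

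## References

Joshua Achiam, David Held, Aviv Tamar, and Pieter Abbeel. Constrained policy optimization. In *ICML*, 2017.

Anonymous. Efficient sequential policy optimization via off-policy correction in multi-agent reinforcement learning. Manuscript under double-blind review.

Ting-Han Fan and Peter J. Ramadge. A contraction approach to model-based reinforcement learning. arXiv:2009.08586, 2020.

Nan Jiang, Satinder Singh, and Ambuj Tewari. On structural properties of MDPs that bound loss due to shallow planning. In *IJCAI*, 2016.

James E. Johndrow and Jonathan C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Jakub Grudzien Kuba, Ruiqing Chen, Muning Wen, Ying Wen, Fanglei Sun, Jun Wang, and Yaodong Yang. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.

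Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

John Schulman, Sergey Levine, Pieter Abbeel, Michael Jordan, and Philipp Moritz. Trust region policy optimization. In *ICML*, 2015.

Xihuai Wang, Zheng Tian, Ziyu Wan, Ying Wen, Jun Wang, and Weinan Zhang. Order matters: Agent-by-agent policy optimization. In *ICLR*, 2023.

Yi Xie, Siao Liu, Falong Fan, et al. TeamTR: Trust-region fine-tuning for multi-agent LLM coordination. arXiv:2605.15207, 2026.

## A Proofs

### A.1 Useful Lemmas

Let $p$ and $q$ be any joint policies.

**Lemma 1 (Performance Difference).** $\mathbb E_{d^q,q}[A^p]=(1-\gamma)\big(\mathcal J(q)-\mathcal J(p)\big)$.

*Proof.* Multiply Eq. 1 for $q$ by $V^p(s')$ and sum over $s'$. This gives

$$\mathbb E_{d^q,q}\Big[V^p(s)-\gamma\sum_{s'}\mathbb P(s'|s,a)V^p(s')\Big]=(1-\gamma)\mathcal J(p).$$

Subtract this from $\mathbb E_{d^q,q}[\mathcal R]=(1-\gamma)\mathcal J(q)$. □

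**Lemma 2 (Overlap).** *If $\alpha=D^{\max}_{\rm TV}(p,q)$, then $\|d^q-d^p\|_1\le2\kappa(\alpha)$.*

*Proof.* Let $m=\min\{d^p,d^q\}$ and $M=\sum_sm(s)$. By Eq. 1, both $d^p(s')$ and $d^q(s')$ are at least

$$(1-\gamma)\rho(s')+\gamma\sum_{s,a}m(s)\min\{p(a|s),q(a|s)\}\,\mathbb P(s'|s,a),$$

and therefore so is $m(s')$. Sum over $s'$ and use $\sum_a\min\{p(a|s),q(a|s)\}\ge1-\alpha$ to get $M\ge1-\gamma+\gamma(1-\alpha)M$. Thus $M\ge1-\kappa(\alpha)$, and $\|d^q-d^p\|_1=2(1-M)\le2\kappa(\alpha)$. □

### A.2 Proof of the Counterexample

*Proof of Proposition 1.* The states are $x,y,z$, and the process starts at $x$. Each agent chooses $a^i\in\{0,1\}$, and we put $h(a)=\max_ia^i$. From $x$ the process moves to $y$ if $h(a)=1$. Every other transition goes to $z$. The reward is $h(a)$ at $y$ and zero elsewhere.

At every state, let $\pi^i$ play $0$ and let $\bar\pi^i$ play $1$ with probability $1/n$, so that $\alpha^i=1/n$. Under $\hat{\boldsymbol\pi}^k$, the event $h=1$ has probability $c_k=1-(1-1/n)^k$. The values at $x,y,z$ are then $\gamma c_k^2,\ c_k,\ 0$, and

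$$A^{\hat{\boldsymbol\pi}^k}(x,a)=\gamma c_k\big(h(a)-c_k\big),\qquad A^{\hat{\boldsymbol\pi}^k}(y,a)=h(a)-c_k,\qquad A^{\hat{\boldsymbol\pi}^k}(z,a)=0.$$

In particular $\epsilon\le1$.

Take $\hat A^i=A^{\hat{\boldsymbol\pi}^{i-1}}$, and take $\mu^i=d^{\boldsymbol\pi}$ or $\mu^i=\min\{d^{\boldsymbol\pi},d^{\hat{\boldsymbol\pi}^{i-1}}\}$. These correspond to the two ratios in the statement. Either way, $\mu^i(x)=1-\gamma$ and $\mu^i(y)=0$. Since $\mathcal J(\boldsymbol\pi)=0$,

$$\mathcal G=\gamma\sum_{i=1}^nc_{i-1}(c_i-c_{i-1})\le\frac\gamma2\sum_{i=1}^n(c_i^2-c_{i-1}^2)=\frac{\gamma c_n^2}2.$$

Now $\mathcal J(\bar{\boldsymbol\pi})=\gamma c_n^2$ and $c_n\ge1-1/e>\frac12$, so

$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G>\frac\gamma8\ge\frac{4\gamma}{n(1-\gamma)^2}\ge\frac{4\gamma\epsilon}{(1-\gamma)^2}\sum_{i=1}^n(\alpha^i)^2.$$

For full support, let each $\pi^i$ play $1$ with probability $\eta>0$, and define $\hat A^i$ and $\mu^i$ by the same formulas. Both ends of the last display are continuous in $\eta$, so the strict inequality persists for small $\eta$.

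As all $\xi^i=0$, this contradicts Eq. 4 and its quadratic form. Each form of Eq. 3 would imply the corresponding form of Eq. 4 by Eq. 7 below, so each fails for some agent. □

### A.3 Proofs of the Monotonic Bounds

*Proof of Theorem 1.* Put $p=\hat{\boldsymbol\pi}^{i-1}$ and $q=\hat{\boldsymbol\pi}^i$, and drop the superscript $i$ from the other symbols. The two policies differ only in their $i$-th factor, so $D^{\max}_{\rm TV}(p,q)=\alpha$. By the Bellman equation,

$$g(s):=\sum_aq(a|s)A^p(s,a)=\sum_a\big(q(a|s)-p(a|s)\big)A^p(s,a),$$

so $|g(s)|\le2\alpha\epsilon$. By Lemma 1 and the definition of $\mathcal L$,

$$(1-\gamma)\big(\mathcal J(q)-\mathcal L\big)=\sum_s\big(d^q(s)-\mu(s)\big)g(s)+\mathbb E_{\mu,q}[A^p-\hat A].$$

Lemma 2 gives $\|d^q-\mu\|_1\le2\kappa(\alpha)+\delta$, and the last term is at most $\xi$ in absolute value. Hence

$$(1-\gamma)\,|\mathcal J(q)-\mathcal L|\le2\alpha\epsilon\big(2\kappa(\alpha)+\delta\big)+\xi.$$

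Both lines of Eq. 5 now follow from Eq. 2. □

*Proof of Theorem 2.* The returns telescope:

$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G=\sum_{i=1}^n\big(\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal L^i\big).\tag{7}$$

Apply Theorem 1 to each summand and use $\epsilon^i\le\epsilon$ in the leading term. In each of the three listed cases $2\alpha^i\delta^i\epsilon^i\le\alpha^i\delta^i\xi^i$, which gives Eq. 4. □

**Remark.** The mass of $\mu^i$ was used only to bound $\mathbb E_{\mu,q}[A^p-\hat A]$. For a weight of larger mass, the term $\xi^i$ is multiplied by $\|\mu^i\|_1\le1+\delta^i$. On standard Borel spaces the same proof applies, with integrals for sums and with the minimum of two measures read as the largest measure below both.

### A.4 Proof of Tightness

*Proof of Theorem 3.* Give agents $1,\dots,n-1$ a single action and exact estimates. They contribute zero to Eq. 7 and to the right side of Eq. 6, and they have $\epsilon^i=\epsilon^n$. It therefore suffices to treat agent $n$.

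The states are $u,v,w$, with signs $\sigma(u)=1$ and $\sigma(v)=\sigma(w)=-1$. The process starts at $v$ with probability $\delta/(2(1-\gamma))$ and otherwise at $u$. The actions are $+1,-1,\star$, with rewards

$$\mathcal R(s,\pm1)=\pm\epsilon,\qquad\mathcal R(s,\star)=\sigma(s)\epsilon.$$

The next state is $w$ if the current state is $w$ or the action is $\star$. Otherwise it is $u$.

The old policy $p$ is uniform on $\{+1,-1\}$. Thus $V^p=0$, $A^p=\mathcal R$ and $\epsilon^n=\epsilon$. The new policy $q$ moves probability $\alpha$ from action $-\sigma(s)$ to $\star$. Thus $\alpha^n=\alpha$, and the mean reward of $q$ at $s$ is $2\alpha\epsilon\,\sigma(s)$. Eq. 1 gives

$$d^p(v)=d^q(v)=\frac\delta2,\qquad d^p(w)=0,\qquad d^q(w)=\gamma\big(d^q(w)+\alpha(1-d^q(w))\big).$$

The last equation says that $d^q(w)=\kappa(\alpha)$.

Let $\mu^n$ be the point mass at $u$ and let $\hat A^n=A^p+\xi$, so that $\delta^n=\delta$ and $\xi^n=\xi$. These estimates have the form used in OPSPO. Indeed, $\mu^n$ is a reweighting of $d^p$ because $d^p(u)\ge\gamma>0$, and $\hat A^n$ is the temporal difference of the constant critic $-\xi/(1-\gamma)$. Finally,

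$$(1-\gamma)\mathcal L^n=2\alpha\epsilon+\xi,\qquad(1-\gamma)\mathcal J(q)=2\alpha\epsilon\big(1-2\kappa(\alpha)-\delta\big).$$

The difference is $4\epsilon\alpha\kappa(\alpha)+2\alpha\delta\epsilon+\xi$, which by Eq. 2 is the claimed equality. □
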